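# Optimal d-DNNF Compilation in Randomized Output-Polynomial Time with a SAT Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

An exhaustive search cannot be fast on a formula that has no small circuit in the language of its traces. This paper proves a converse for algorithms that have a SAT oracle. We give a zero-error randomized algorithm that takes any Boolean circuit and returns a *smallest* equivalent OBDD, FBDD, decision-DNNF, or unrestricted d-DNNF circuit. With oracle calls at unit cost, its expected running time is polynomial in the sizes of the input and of that smallest circuit. The corresponding minimization problems, with the size bound in unary, are therefore in $\mathrm{ZPP}^{\mathrm{NP}}$. Unlike DNF minimization, they are not $\Sigma_2^p$-complete unless the polynomial hierarchy collapses. The method also finds a smallest arithmetic circuit, with 1 as its only constant, for the multilinear extension of an integer-valued function. On CNF inputs, and with the same oracle, we remove the randomness for the first three languages and compile into DNNF within a linear factor of the optimum. Finally, no oracle-free algorithm whose outputs are always in d-DNNF can generate all of that language, up to equivalence and polynomial overhead, unless the hierarchy collapses.

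## 1. Introduction

Most exact model counters are exhaustive versions of the DPLL search. Huang and Darwiche (2007) observed that such a search leaves behind a circuit equivalent to its input. Depending on the variant, this trace is an OBDD, an FBDD, or a decision-DNNF circuit. They drew two principles from the observation. A search can answer every query that is tractable for the language of its traces, and it must be slow on formulas that have only large circuits in that language. They also noted that splitting on variables produces only a special form of determinism, and suggested that counters able to use all of d-DNNF might be exponentially faster. The gap in size that this requires was established by Beame, Li, Roy, and Suciu (2013).

This leaves the converse of the second principle. When a small circuit exists, can it be found quickly? One obstacle is immediate. An unsatisfiable formula has a one-node circuit in all of these languages, so any such compiler must decide satisfiability (SAT). The substantial question is whether SAT is the *only* obstacle. To isolate it, we give the compiler a SAT oracle.

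There are reasons to expect further obstacles. The direct formulation of the task has two quantifiers: there must *exist* a small circuit that agrees with the input on *all* assignments. For DNF, the resulting minimization problem is $\Sigma_2^p$-complete (Umans, 2001). For d-DNNF, even membership in the language is coNP-complete (see Amarilli, Capelli, Monet, & Senellart, 2020). Moreover, a d-DNNF circuit gives the exact number of models, which in general is not believed to be computable with a SAT oracle.

In this paper we show that, with randomization, SAT is the only obstacle. **With a SAT oracle, a smallest d-DNNF circuit equivalent to a given Boolean circuit can be found, without error, in expected time polynomial in the sizes of the input and the output.** The same holds for decision-DNNF, for FBDD, and for OBDD with the best variable order.

The algorithm searches the language rather than the space of assignments. We order circuits by their truth tables. These tables are exponentially long, but the probabilistic equivalence test for these languages lets us compare two of them in polynomial time. The oracle can therefore sample a circuit lying between two given ones. It can also compare that circuit with the input, and a randomized binary search follows.

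The result has two kinds of consequences. First, relative to the oracle, there is a model counter that takes full advantage of general determinism. In particular, it runs in expected polynomial time on the functions that separate d-DNNF from decision-DNNF. Any search that writes a decision-DNNF trace for those functions needs exponential time, with or without an oracle.

Second, several minimization problems lie lower in the polynomial hierarchy than their definitions suggest. They include finding the best OBDD order for a given circuit, and finding a smallest DNF whose terms are pairwise inconsistent.

These are results about complexity. The oracle is called on auxiliary formulas that encode candidate circuits, the polynomials are large, and we make no claim of practical efficiency.

Section 2 fixes the languages and the model of computation. Section 3 presents the search, and Section 4 derives compilers from it and treats CNF inputs. Section 5 discusses what the oracle makes possible for counting, and what is impossible without it. We discuss earlier work in Section 6 and conclude in Section 7. The proofs are in the appendix.

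## 2. Languages, Queries, and the Oracle

Throughout, the input $\Delta$ is a Boolean circuit over $x_1,\dots,x_n$, where $n\ge1$. We write $|\Delta|\ge n$ for the length of its description. Circuits representing $\Delta$ use only these variables.

### 2.1 Propositional Languages

We follow Darwiche and Marquis (2002). An NNF circuit is a rooted DAG whose leaves are literals or constants, and whose other nodes are conjunctions or disjunctions. Its *size* is its number of edges.

The circuit is in **DNNF** if the children of each conjunction mention pairwise disjoint sets of variables. It is in **d-DNNF** if it is also *deterministic*, meaning that the children of each disjunction are pairwise inconsistent. A DNNF circuit is in **decision-DNNF** if each disjunction is a decision node $(x\wedge\alpha)\vee(\neg x\wedge\beta)$. An **FBDD** is a DNNF circuit built only from decision nodes and constants. An **OBDD** is an FBDD whose paths all respect one order of the variables. That order is not prescribed.

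We write $\mathrm{opt}_L(\Delta)$ for the least size of a circuit in $L$ equivalent to $\Delta$. A language is *recognizable* if membership in it is decidable in polynomial time. OBDD, FBDD, decision-DNNF, and DNNF are recognizable. So are decision trees and DNFs with pairwise inconsistent terms.

We use two tractability results from Darwiche and Marquis (2002). Whether a DNNF circuit entails a given clause is decidable in polynomial time, and the models of a d-DNNF circuit can be counted in polynomial time.

### 2.2 Computing with a SAT Oracle

A SAT oracle decides any NP question in one step. It finds a witness, when there is one, in polynomially many steps. A *zero-error* algorithm is a randomized algorithm whose answer is always correct. The class $\mathrm{ZPP}^{\mathrm{NP}}$ consists of the problems that such algorithms decide with the oracle in expected polynomial time. It is contained in $\Sigma_2^p\cap\Pi_2^p$.

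We rely on the following result of Bellare, Goldreich, and Petrank (2000), which strengthens one of Jerrum, Valiant, and Vazirani (1986).

**Uniform generation.** *Let $R(u,w)$ be a polynomial-time predicate in which $|w|$ is polynomially bounded in $|u|$. Given $u$ such that $\{w: R(u,w)\}$ is nonempty, an exactly uniform element of this set can be drawn with a SAT oracle in expected polynomial time.*

### 2.3 The Difficulty with Counterexamples

The usual approach to a problem with two quantifiers is to propose a circuit, find an assignment on which it is wrong, and require later proposals to be right there. This can make very slow progress. Suppose that $\Delta$ is unsatisfiable and consider the $2^n$ functions with exactly one model. Each counterexample excludes only one of them.

A majority vote of three of these functions is correct. In general, however, a majority of d-DNNF circuits is not in d-DNNF and does not support counting. We need a constraint that excludes many candidates at once, even when their errors are in different places.

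## 3. Searching a Language

### 3.1 Ordering Circuits by Their Truth Tables

Let $g,h:\{0,1\}^n\to\mathbb Z$. We write $g\prec h$ if $g\ne h$ and $g(a)<h(a)$ at the lexicographically first assignment $a$ on which they differ. This is a strict total order. Values other than 0 and 1 will be needed for d-DNNF.

A *prefix* is a bit string $\alpha$ of length at most $n$, read as an assignment to the first $|\alpha|$ variables. Let $\mathrm{agree}(g,h,\alpha)$ state that $g$ and $h$ coincide on all full assignments extending $\alpha$. Algorithm 1 compares two functions using at most $n+1$ such tests.

---
**Algorithm 1** compare$(g,h)$

1. $\alpha\leftarrow$ the empty prefix
2. **if** $\mathrm{agree}(g,h,\alpha)$ **then** return "$g=h$"
3. **while** $|\alpha|<n$ **do**
4. &emsp;**if** $\mathrm{agree}(g,h,\alpha0)$ **then** $\alpha\leftarrow\alpha1$ **else** $\alpha\leftarrow\alpha0$
5. **if** $g(\alpha)<h(\alpha)$ **then** return "$g\prec h$" **else** return "$h\prec g$"
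---

When one of the functions is the input $\Delta$, each test costs an oracle call. When both are given in a language that supports conditioning and equivalence testing, no oracle is needed. The comparison can then be placed *inside* an oracle query, which is how we save a quantifier. The following definition states what is required.

**Definition 1.** *A* comparable scheme *gives, for each $n$, a set of strings called* candidates. *Each candidate $C$ has a nonnegative integer size and denotes a function $[C]:\{0,1\}^n\to\mathbb Z$. Two conditions must hold.*

1. *Being a candidate, the size of $C$, and the value $[C](a)$ are computable in time polynomial in $n$ and the length of $C$. Candidates of size at most $s$ have length at most $\ell(n,s)$, for a fixed polynomial $\ell$.*
2. *A randomized polynomial-time algorithm decides $\mathrm{agree}([C],[C'],\alpha)$, for candidates $C,C'$, with error probability at most $1/3$.*

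### 3.2 The Search

Algorithm 2 looks for a candidate of size at most $s$ that denotes the function $f$ computed by $\Delta$. Here $\Delta$ may have several output bits, read as an integer. Once its test is fixed, the algorithm remembers only two earlier candidates, one on each side of $f$.

---
**Algorithm 2** search$(\Delta,s)$

1. fix the random bits of the agreement test, and verify with the oracle that the resulting test is correct on all candidates of size at most $s$; repeat until it is
2. $lo\leftarrow-\infty$; $hi\leftarrow+\infty$
3. **while** $V=\{C:\text{size}(C)\le s,\ lo\prec[C]\prec hi\}$ is nonempty **do**
4. &emsp;draw $C$ uniformly from $V$
5. &emsp;compare$([C],f)$, using the oracle
6. &emsp;**if** $[C]=f$ **then** return $C$
7. &emsp;**if** $[C]\prec f$ **then** $lo\leftarrow[C]$ **else** $hi\leftarrow[C]$
8. return "none"
---

The bounds $lo$ and $hi$ are stored as candidates. In the example of Section 2.3, comparing $f$ with a random one of the $2^n$ wrong functions excludes about half of them on average.

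**Theorem 1.** *For every comparable scheme, Algorithm 2 is a zero-error algorithm with a SAT oracle that runs in expected time polynomial in $|\Delta|+s$. It returns a candidate of size at most $s$ denoting $f$ if there is one, and "none" otherwise.*

Running it for $s=0,1,2,\dots$ gives a smallest candidate denoting $f$, provided that one exists. The expected time is polynomial in $|\Delta|$ and the size of that candidate.

## 4. Optimal Compilers

### 4.1 Compiling into d-DNNF and Its Subsets

Associate a polynomial $p_C$ with a DNNF circuit $C$ by reading $\neg x$ as $1-x$, conjunction as multiplication, and disjunction as addition. This polynomial is multilinear. If $C$ is deterministic, then $p_C$ agrees with $C$ on $\{0,1\}^n$. Evaluation at a random point then tests equivalence (Blum, Chandra, & Wegman, 1980; Darwiche & Huang, 2002). Hence every recognizable subset of d-DNNF is a comparable scheme.

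This does not cover d-DNNF itself, because an oracle query cannot in general check that a guessed circuit is deterministic. We therefore admit nondeterministic circuits as candidates and let $C$ denote the integer-valued function $p_C$. Once constants are eliminated, a violation of determinism anywhere in $C$ makes $p_C$ at least 2 on some assignment. The single equation $[C]=f$ then expresses both equivalence and determinism.

**Theorem 2.** *Let $L$ be d-DNNF or any recognizable subset of it, such as OBDD, FBDD, or decision-DNNF. There are zero-error algorithms with a SAT oracle for the following tasks.*

1. *Given a Boolean circuit $\Delta$ that has an equivalent circuit in $L$, return a smallest one, in expected time polynomial in $|\Delta|+\mathrm{opt}_L(\Delta)$.*
2. *Given $\Delta$ and $s$ in unary, decide whether $\mathrm{opt}_L(\Delta)\le s$, in expected polynomial time.*

*In particular, the problem in item 2 is not $\Sigma_2^p$-hard unless the polynomial hierarchy collapses to $\mathrm{ZPP}^{\mathrm{NP}}$.*

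Since $\Delta$ is an arbitrary circuit, the theorem also applies to transformations. The conjunction, disjunction, or negation of d-DNNF circuits can be compiled optimally with the oracle, in expected time polynomial in the operands and the result.

### 4.2 Compiling into Arithmetic Circuits

The method does not depend on decomposability. By an *arithmetic circuit* we mean a circuit with inputs $x_1,\dots,x_n$ and 1, and binary gates $+$, $-$, and $\times$. Its size is its number of gates. Intermediate gates may compute polynomials of any degree.

The *multilinear extension* of $f:\{0,1\}^n\to\mathbb Z$ is the unique multilinear polynomial $F$ that agrees with $f$ on $\{0,1\}^n$. If $f$ is the product of the integer-valued factors of a graphical model, for example, then $2^nF(\frac12,\dots,\frac12)$ is its partition function.

**Theorem 3.** *There is a zero-error algorithm with a SAT oracle that, given a Boolean circuit $\Delta$ computing $f:\{0,1\}^n\to\mathbb Z$, returns a smallest arithmetic circuit for the multilinear extension of $f$. Its expected time is polynomial in $|\Delta|$ and the size of that circuit.*

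### 4.3 Compiling CNF Formulas

When $\Delta$ is a CNF formula, clausal entailment tells us in polynomial time whether a DNNF circuit implies $\Delta$. We can therefore confine the search to circuits whose only errors are missing models. If the language also supports counting, it suffices to maximize the number of models.

**Theorem 4.** *Let $L$ be a recognizable subset of d-DNNF. For CNF inputs, both tasks of Theorem 2 can be carried out deterministically with a SAT oracle, within polynomial bounds of the same form.*

DNNF supports neither counting nor equivalence testing unless P = NP. It does allow unrestricted disjunction, so the models missed by one candidate can be supplied by others.

**Theorem 5.** *There is a zero-error algorithm with a SAT oracle that, given a CNF formula $\Delta$, returns an equivalent DNNF circuit of size at most $(n+1)(\mathrm{opt}_{\mathrm{DNNF}}(\Delta)+1)$. Its expected time is polynomial in $|\Delta|+\mathrm{opt}_{\mathrm{DNNF}}(\Delta)$.*

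Table 1 collects these results. In each row, the compiler is obtained from queries that are tractable for the target language.

| Input | Target | Queries used | Output size | Randomized |
|---|---|---|---|---|
| circuit | OBDD, FBDD, decision-DNNF, d-DNNF | equivalence under conditioning | optimal | yes |
| circuit | arithmetic circuits | identity testing | optimal | yes |
| CNF | OBDD, FBDD, decision-DNNF | clausal entailment, counting | optimal | no |
| CNF | DNNF | clausal entailment | $\le(n+1)(\mathrm{opt}+1)$ | yes |

Table 1: Compilers with a SAT oracle whose (expected) time is polynomial in the input and the optimum.

## 5. Power and Limitations of Search with an Oracle

By Theorem 2, models can be counted with the oracle in expected time polynomial in $|\Delta|+\mathrm{opt}_{\text{d-DNNF}}(\Delta)$. A more succinct tractable language might seem to call for yet another counter. In fact one algorithm serves for all such languages.

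A *counting circuit* for $\Delta$ is a Boolean circuit that maps each partial assignment in $\{0,1,*\}^n$ to the number of models of $\Delta$ extending it, written in $n+1$ bits. Let $\kappa(\Delta)$ be the least description length of a counting circuit for $\Delta$.

Consider any representation language that supports conditioning and counting in polynomial time. Hardwiring a representation of $\Delta$ into those two algorithms gives a counting circuit. So $\kappa(\Delta)$ is at most polynomial in $n$ and the length of that representation.

**Theorem 6.** *There is a zero-error algorithm with a SAT oracle that, given a Boolean circuit $\Delta$, returns a counting circuit for it in expected time polynomial in $|\Delta|+\kappa(\Delta)$.*

This theorem applies the method of Köbler and Watanabe (1998) to a single instance. Unlike Theorem 2, it guarantees neither that the output is smallest nor that it lies in a prescribed language.

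We turn to what is possible without the oracle. As noted in the introduction, any compiler with the guarantees above decides SAT. For d-DNNF there is a second limitation, which persists even if the compiler may choose its own input and makes every choice perfectly.

A *generator* is a nondeterministic algorithm without an oracle, each of whose runs either fails or outputs a d-DNNF circuit. Any d-DNNF compiler becomes a generator when its input and its heuristic choices are guessed. A generator *captures* d-DNNF if there is a polynomial $q$ with the following property. For every d-DNNF circuit of size $s$ over $x_1,\dots,x_n$, some run of at most $q(n+s)$ steps outputs an equivalent circuit over those variables.

**Theorem 7.** *If some generator captures d-DNNF, then $\mathrm{coNP}\subseteq\mathrm{MA}$ and the polynomial hierarchy collapses. The same follows if some subset of d-DNNF that belongs to NP is as succinct as d-DNNF.*

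Unless the hierarchy collapses, then, no efficiently checkable enlargement of the rules of DPLL that stays within d-DNNF attains the succinctness of the whole language.

## 6. Relation to Previous Work

For OBDD with a prescribed order, a SAT oracle gives an output-polynomial compiler directly, since it can detect equivalent subproblems during DPLL. The difficulty addressed here arises when the structure must be chosen. Minimization is NP-hard for OBDDs and FBDDs even when the input is already such a diagram (Bollig & Wegener, 1996; Sieling, 2002). For circuit or CNF inputs, we know of no earlier upper bound better than the evident $\Sigma_2^p$.

Without an oracle, bottom-up compilation can take exponential time when the final result has constant size (de Colnet & Mengel, 2022). Korhonen (2021) constructs near-optimal tropical circuits for independent sets in bounded-degree and minor-free graphs.

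The closest algorithmic work is that of Bshouty, Cleve, Gavaldà, Kannan, and Tamon (1996). They learn circuits with an NP oracle by sampling consistent hypotheses and taking a majority. Köbler and Watanabe (1998) apply related ideas to self-reducible sets, and Juba and Meel (2026) apply them to functional synthesis. Our Theorems 5 and 6 are adaptations of this sampling method. It does not give Theorems 1–3, since a majority vote is neither a smallest circuit nor a member of the target language.

Algorithm 2 is a form of Hoare's (1961) selection by random pivots. Locating an element of a succinctly given order is the linear ordering principle studied by Korten and Pitassi (2024), whose upper bound is related to the inclusion $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ of Cai (2007). Least counterexamples were used to learn automata by Ibarra and Jiang (1991). What we add is the reduction of optimal compilation to such an ordered search, the treatment of determinism within it, and the verification that makes it error-free.

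Finally, Arenas, Broadrick, Liew, and Van den Broeck (2026) prove that d-DNNF is not polynomially closed under negation. They also give a short conditional argument that tests the disjointness of two circuits by a polynomial identity. Theorem 7 uses their two circuits and the same kind of test.

## 7. Conclusion

The size of the smallest circuit in a language is a lower bound on the time needed to compile into it. For the languages of exhaustive DPLL, and for all of d-DNNF, we have shown that a zero-error algorithm with a SAT oracle meets this bound up to a polynomial in it and the input size, and returns a smallest circuit. We have not removed the randomness for d-DNNF or for general circuit inputs. Our result for DNNF is approximate and limited to CNF inputs. Whether comparison with earlier candidates can improve counterexample-guided compilers in practice remains to be tested.

## Appendix A

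We use the Schwartz–Zippel lemma (Schwartz, 1980; Zippel, 1979): a nonzero polynomial of total degree at most $d$ over a field vanishes at a uniform point of $S^k$ with probability at most $d/|S|$, for any finite subset $S$ of the field. We also use the fact that a multilinear polynomial over a field is determined by its values on the Boolean cube. The following lemma bounds the running time of our loops.

**Lemma 1.** *Suppose a procedure maintains a set $V$ of binary strings of length at most $\ell$, never enlarges it, and stops if it is empty. Suppose that, conditioned on any history, round $t$ has expected cost polynomial in $N+t$, and with probability at least $1/2$ either stops or removes at least $1/16$ of $V$. Then the expected total cost is polynomial in $N+\ell$.*

*Proof.* Initially $|V|<2^{\ell+1}$, so some $k=O(\ell+1)$ successful rounds end the procedure. The number of successes dominates a binomial variable with parameter $1/2$. By the Chernoff bound, round $t>4k$ is reached with probability $2^{-\Omega(t)}$. Summing the costs of the rounds, weighted by these probabilities, gives the claim. □

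### Proof of Theorem 1

Let $\ell=\ell(n,s)$. All candidates in this proof have size at most $s$. We first implement Line 1 and then analyze the loop.

Part I: There are fewer than $2^{2\ell+n+3}$ triples $(C,C',\alpha)$. Take the majority of $O(\ell+n)$ runs of the agreement test, so that its error on each triple is at most $2^{-(2\ell+n+4)}$. Fix its random bits. With probability at least $1/2$, the resulting deterministic predicate $T$ is correct on all triples.

We claim that $T$ is correct on all triples exactly when the following hold for all candidates $C,C'$:

$$T(C,C',a)\iff [C](a)=[C'](a)\qquad\text{for } |a|=n,$$

$$T(C,C',\alpha)\iff T(C,C',\alpha0)\wedge T(C,C',\alpha1)\qquad\text{for } |\alpha|<n.$$

The true agreement predicate satisfies these conditions. They also determine $T$, by induction on $n-|\alpha|$, which proves the claim.

A violating triple can be checked in polynomial time, so one oracle call decides whether $T$ is correct. Line 1 thus needs at most two attempts in expectation.

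Part II: With a correct $T$, Algorithm 1 compares two candidates in deterministic polynomial time. Its loop keeps the invariant that the first disagreement extends $\alpha$. Membership in $V$ is therefore a polynomial-time predicate, given $n$ and $s$ in unary, the fixed random bits, and the two bounds. Line 3 is one oracle call, and Line 4 is uniform generation.

Line 5 takes at most $n+1$ oracle calls, because the existence of an extension $a$ of $\alpha$ with $[C](a)\ne f(a)$ is an NP question.

The loop preserves $lo\prec f\prec hi$. Every candidate denoting $f$ therefore stays in $V$, so the answer "none" is correct. A returned candidate has been checked on Line 5.

For the running time, let $M=|V|$. List $V$ in nondecreasing order of $[C]$, breaking ties arbitrarily. Suppose the candidate at position $i$ is drawn and not returned. Then it is removed along with all earlier candidates or all later ones, so at most $\max(i-1,M-i)$ remain.

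This number exceeds $3M/4$ only if $i<M/4$ or $M+1-i<M/4$. Fewer than $M/2$ positions satisfy either condition. Lemma 1 completes the proof. □

### Proof of Theorem 2

Call a circuit *constant-free* if all its leaves are literals.

**Lemma 2.** *Let $C$ be a DNNF circuit.*

1. *The polynomial $p_C$ is multilinear. For $a\in\{0,1\}^n$, the value $p_C(a)$ is a nonnegative integer, and it is positive exactly when $a$ satisfies $C$.*
2. *If $C$ is deterministic, then $p_C(a)=C(a)$ for all $a\in\{0,1\}^n$.*
3. *If $C$ is constant-free and not deterministic, then $p_C(a)\ge2$ for some $a\in\{0,1\}^n$.*
4. *If $C$ is deterministic or constant-free, then $p_C$ can be evaluated at integer points in polynomial time.*

*Proof.* Items 1 and 2 follow by induction on the circuit. Multiplied polynomials have disjoint variables, and at a deterministic disjunction at most one summand is positive on any assignment.

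For item 3, note that every node of a constant-free DNNF circuit is satisfiable, by induction using decomposability. Some disjunction $u$ has two children satisfied by one assignment $a$, so $p_u(a)\ge2$. We carry this property up a path from $u$ to the root.

Suppose $p_v(a)\ge2$ and $w$ is a parent of $v$. If $w$ is a disjunction, then $p_w(a)\ge2$ by nonnegativity. If $w$ is a conjunction, change $a$ on the variables of its other children so as to satisfy them all. Their variable sets are disjoint from each other and from that of $v$, so this is possible and leaves $p_v(a)$ unchanged. Again $p_w(a)\ge2$.

For item 4 it suffices to bound the value at each node $u$. Let $r$ be the point of evaluation, and let $B=1+\max_i|r_i|$. If $C$ is deterministic, then $p_u$ is the multilinear extension of a Boolean function, so

$$|p_u(r)|\le\prod_i(|r_i|+|1-r_i|)\le(2B)^n.$$

If $C$ is constant-free, expand $p_u$ by choosing one child at each disjunction reached and all children at each conjunction reached. Every node has a variable below it, so decomposability prevents a choice from reaching any node twice. Each choice is thus determined by its set of edges, and it contributes a product of at most $n$ literal values. For a circuit of size $s$, this gives $|p_u(r)|\le2^sB^n$. □

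We now define the schemes. If $L$ is recognizable, the candidates are the circuits of $L$. If $L$ is d-DNNF, they are the constant-free DNNF circuits together with the two constants. In both cases $[C]$ is the restriction of $p_C$ to $\{0,1\}^n$. Condition 1 of Definition 1 holds by item 4 of Lemma 2.

For condition 2, substitute $\alpha$ for the first variables in $p_C-p_{C'}$. The result is multilinear, and it is the zero polynomial exactly when $\mathrm{agree}([C],[C'],\alpha)$ holds. Evaluate it with the remaining variables drawn uniformly from $\{1,\dots,2^j\}$, where $2^j\ge4n$. This test errs with probability at most $1/4$.

If $L$ is recognizable, item 2 shows that the candidates denoting $\Delta$ are exactly the circuits of $L$ equivalent to it.

Let $L$ be d-DNNF. A candidate denoting $\Delta$ takes only the values 0 and 1. It is therefore deterministic by item 3, and equivalent to $\Delta$ by item 2.

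Conversely, take any d-DNNF circuit for $\Delta$, propagate its constants, and delete unreachable nodes. This adds no edges, and each surviving node computes the same function as before. The result is a deterministic candidate of no greater size, and it denotes $\Delta$.

In both cases the least size of a candidate denoting $\Delta$ is $\mathrm{opt}_L(\Delta)$, and Theorem 1 gives the two algorithms. If the decision problem were $\Sigma_2^p$-hard, then $\Sigma_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^p$, which is the stated collapse. □

### Proof of Theorem 3

Let $F$ be the multilinear extension of $f$. It suffices to find, for a given $s$, a circuit for $F$ with at most $s$ gates, or to report correctly that there is none.

Such circuits have descriptions of length at most $\ell=\mathrm{poly}(n,s)$. By induction on the gates, the polynomial $p_C$ computed by one of them has degree at most $2^s$, and the absolute values of its coefficients sum to at most $2^{2^s}$. The coefficients of $F$ have $O(|\Delta|)$ bits. Hence a nonzero coefficient of $p_C-F$ has $O(2^s+|\Delta|)$ prime divisors.

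Let $t$ be a sufficiently large constant multiple of $\ell+s+|\Delta|$. There are $\Omega(2^t/t)$ primes with $t$ bits. Draw one, $q$, uniformly, and draw $r$ uniformly from $\mathbb F_q^n$. The candidates are the circuits with at most $s$ gates that satisfy, modulo $q$ and for every $i$,

$$p_C(r)=(1-r_i)\,p_C(r|_{x_i=0})+r_i\,p_C(r|_{x_i=1}).\tag{1}$$

Every circuit for $F$ with at most $s$ gates is a candidate.

Let $[C](a)=p_C(a)\bmod q$. Let $T(C,C',\alpha)$ state that $p_C$ and $p_{C'}$ agree modulo $q$ at $(\alpha,r_{|\alpha|+1},\dots,r_n)$. Given $q$ and $r$, all of this is computable in polynomial time.

With probability at least $1/2$, the following three events hold together.

- **(a)** Whenever $p_C\ne F$, also $p_C\not\equiv F\pmod q$. To see this, pick one nonzero coefficient of each difference. At most $2^{\ell+1}\cdot O(2^s+|\Delta|)$ primes divide any of them.
- **(b)** Every candidate is multilinear modulo $q$. If $p_C \bmod q$ has degree at least 2 in $x_i$, the two sides of (1) differ by a nonzero polynomial in $r$ of degree at most $2^s+1$. So (b) fails with probability at most $2^{\ell+1}(2^s+1)/q$.
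- **(c)** The test $T$ is correct on all pairs of circuits that are multilinear modulo $q$. This fails with probability at most $2^{2\ell+n+3}\,n/q$.

Check $T$ on the candidates as in Part I of the proof of Theorem 1, and restart if the check fails. Otherwise run the search of Part II with target $f\bmod q$. If it returns "none," then $F$ has no circuit with at most $s$ gates, whatever $q$ and $r$ were.

If the search returns $C$, we verify that $p_C=F$. Ask the oracle whether there is a modulus $2\le q'<2^t$ for which (1) fails at some point, or for which $p_C(a)\not\equiv f(a)$ at some Boolean $a$. This is an NP question, and its answer is no if $p_C=F$.

If $p_C\ne F$, choose a $t$-bit prime $q'$ with $p_C\not\equiv F\pmod{q'}$. If $p_C$ is not multilinear modulo $q'$, then (1) fails somewhere because $q'>2^s+1$. If it is multilinear, it differs from $f$ on the cube. In either case the answer is yes.

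We return $C$ if the answer is no, and restart otherwise. Under (a)–(c) the check on $T$ passes. Any circuit found is then multilinear modulo $q$ and agrees with $f$ modulo $q$ on the cube, so it computes $F$ by (a). The expected number of attempts is therefore at most two. □

### Proof of Theorem 4

Fix $s$. Let $W$ be the set of circuits in $L$ of size at most $s$ that entail every clause of $\Delta$. Membership in $W$ is decidable in polynomial time, and the number of models of a member over $x_1,\dots,x_n$ is computable in polynomial time.

If the oracle reports that $W$ is empty, answer "none." Otherwise find the largest number of models of a member of $W$ by binary search with the oracle, and find a member $C$ attaining it.

All models of a member of $W$ are models of $\Delta$. So if any member is equivalent to $\Delta$, then $C$ is. One oracle call on $\Delta\wedge\neg C$ decides whether this is the case. Repeating for $s=0,1,2,\dots$ gives a smallest circuit. □

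### Proof of Theorem 5

For $s=0,1,2,\dots$, keep a list $P$ of models of $\Delta$, initially empty. Let $V$ be the set of descriptions of DNNF circuits of size at most $s$ that entail every clause of $\Delta$ and accept every member of $P$. If $V$ is empty, pass to the next $s$.

Otherwise draw $n+1$ independent uniform members of $V$. Ask the oracle for a model of $\Delta$ that all of them reject. If there is none, return their disjunction, which is equivalent to $\Delta$ and has size at most $(n+1)(s+1)$. If there is one, add it to $P$ and repeat.

Call a model *light* if fewer than half of the members of $V$ reject it. The probability that some light model is rejected by all samples is at most $2^n\cdot2^{-(n+1)}=1/2$. So with probability at least $1/2$, a round either stops or removes at least half of $V$. Lemma 1 bounds the time spent on each $s$.

For $s=\mathrm{opt}_{\mathrm{DNNF}}(\Delta)$, the set $V$ never becomes empty. The algorithm therefore stops at or before that value. □

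### Proof of Theorem 6

Let $c(\alpha)$ be the number of models of $\Delta$ extending $\alpha\in\{0,1,*\}^n$. If $\alpha$ contains a star, let $\alpha^0$ and $\alpha^1$ result from setting its first star to 0 and to 1. Then $c(\alpha)=c(\alpha^0)+c(\alpha^1)$.

For $\ell=1,2,\dots$, keep a list $P$ of pairs $(\alpha,c(\alpha))$, initially empty. Let $V$ be the set of descriptions, of length at most $\ell$, of circuits that have the input and output format of a counting circuit and agree with $P$. If $V$ is empty, pass to the next $\ell$. This never happens for $\ell=\kappa(\Delta)$.

Otherwise draw $m=2n+1$ independent uniform members of $V$, and let $h$ be their bitwise majority. Call $\alpha$ *faulty* in either of two cases:

- $\alpha$ has no star and $h(\alpha)\ne\Delta(\alpha)$;
- $\alpha$ has a star and $h(\alpha)\ne h(\alpha^0)+h(\alpha^1)$.

If the oracle finds no faulty $\alpha$, then $h=c$ by induction on the number of stars, and we return $h$.

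Otherwise use the oracle to find a faulty $\alpha$ with the fewest stars. The same induction shows that $h$ is correct on all partial assignments with fewer stars. We can therefore compute $c(\alpha)$, and it differs from $h(\alpha)$. In particular, at least half of the samples are wrong at $\alpha$. Add $(\alpha,c(\alpha))$ to $P$ and repeat.

Call $\alpha$ *light* if fewer than $1/16$ of the members of $V$ are wrong there. At a fixed light $\alpha$, at least half of the samples are wrong with probability at most $2^m16^{-m/2}=2^{-m}$. Since $3^n2^{-m}\le1/2$, with probability at least $1/2$ this happens at no light $\alpha$. In that case the round stops or removes at least $1/16$ of $V$. Lemma 1 completes the proof. □

### Proof of Theorem 7

We give a Merlin–Arthur protocol for the unsatisfiability of a 3-CNF formula $\varphi$. Following Arenas et al. (2026), introduce a separate copy of each variable for each of its occurrences.

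Let $A$ state that every clause holds on its own copies. Let $B$ state that all copies of each variable are equal. The circuit $A$ is a decomposable conjunction of constant-size decision diagrams. The circuit $B$ is a decomposable conjunction of deterministic disjunctions of the form "all copies are 1, or all are 0." Both are d-DNNF circuits of linear size, and they have a common model exactly when $\varphi$ is satisfiable.

Merlin sends a run of the generator, within the time bound for a circuit of the size of $A\vee B$. Arthur checks that the run is legal and outputs a circuit $C$ over the variables of $A$ and $B$. By the definition of a generator, $C$ is in d-DNNF. Arthur then tests the identity

$$p_C=p_A+p_B$$

at a random point. By Lemma 2 and the Schwartz–Zippel lemma, this takes polynomial time and detects a false identity with probability at least $3/4$.

If $\varphi$ is unsatisfiable, then $A\vee B$ is in d-DNNF. Some short run outputs an equivalent $C$. The two sides of the identity are multilinear and agree on the cube, so Arthur accepts.

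If $\varphi$ is satisfiable, then $p_A+p_B$ takes the value 2 on the cube, while $p_C$ takes only the values 0 and 1 there. The identity is false for every legal run.

Hence $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$. The inclusion $\mathrm{coNP}\subseteq\mathrm{AM}$ collapses the polynomial hierarchy (Boppana, Håstad, & Zachos, 1987).

For the last sentence of the theorem, use the generator that guesses a circuit together with a certificate of its membership in the subset, and outputs the circuit if the certificate is valid. □
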